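\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}

\title{A Short Proof of Baaj's Theorem on Maximal Consistent Subsystems\\
of Max-T Fuzzy Relational Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A \Box_T^{\max} x = b$ be a finite system of fuzzy relational equations in which at least one
equation is solvable on its own. When $T$ is the minimum, the product or {\L}ukasiewicz's t-norm,
Baaj proved that the equations contributing zero to his formula for the Chebyshev distance form a
non-empty consistent subsystem, maximal for inclusion. We give a short, self-contained proof. These
equations are the ones satisfied by the potential greatest solution $e$, and they alone force
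$x \leq e$, from which maximality follows in one line. For the subsystem of equations satisfied by
$e$, the proof is valid for every continuous t-norm.
\end{abstract}

\section{Introduction}

Since the work of Sanchez \cite{sanchez}, it has been known that one vector decides whether a system
of $\max-\min$ fuzzy relational equations is consistent: if the system has any solution, then its
potential greatest solution $e$ is one. Pedrycz \cite{pedrycz} and Miyakoshi and Shimbo
\cite{miyakoshi} carried this test over to $\max-T$ systems $A \Box_T^{\max} x = b$, where $T$ is a
continuous t-norm.

A system that fails the test can be repaired by changing $b$
\cite{cuninghame,baajmaxmin,baajchebyshev,baajmip} or by discarding equations. Baaj \cite{baajmcs}
took the second approach, which he attributes to \cite{cechlarova,lithesis}. For the minimum, the
product and {\L}ukasiewicz's t-norm, he had expressed the Chebyshev distance from $b$ to the
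consistent second members as a maximum of explicit numbers $\delta_i$, one for each equation.
Theorem~1 of \cite{baajmcs} says that, if some equation is solvable on its own, the set
$N_c = \{i \mid \delta_i = 0\}$ is non-empty and defines a consistent subsystem to which no equation
can be added without losing consistency. The proof given there, which is the only one we know, rests
on the distance formulas, six lemmas, and an induction that builds arbitrarily long chains of distinct
equations. Three of the lemmas and the induction treat each t-norm separately.

In this article, we prove all of that theorem (Theorem~\ref{th:main}) from two short lemmas. The first
unfolds the definition of $N_c$: it is the set of equations satisfied by $e$ (Lemma~\ref{lem:nc}). The
second contains the idea of the proof: \emph{every component $e_j < 1$ is a bound imposed by an
equation that $e$ satisfies} (Lemma~\ref{lem:bound}). A solution of these equations therefore lies
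below $e$, and so it is too small to satisfy any other equation. We use no induction and no theorem
about the Chebyshev distance. The three t-norms are distinguished only to read the definition of
$N_c$; the rest of the argument holds for any continuous t-norm.

The ingredients have earlier sources. The vector $e$ is Sanchez's. (Lemma~\ref{lem:nc}) is the
zero-tolerance case of equivalences that Baaj obtained while deriving his distance formulas, see
\cite[proof of Theorem~1]{baajmaxmin} and \cite[proofs of Theorems~4 and~5]{baajchebyshev}; we check
this case directly. Looking at the rows where a component of $e$ gives equality is standard in the
set-covering treatment of max-plus systems \cite{butkovic} and of $\max-T$ systems \cite{lifang}. Our
contribution is to observe that these rows give the maximality of $N_c$ at once.

(Section~\ref{sec:background}) contains the definitions. The set $N_c$ is identified in
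(Section~\ref{sec:prelim}), and the theorem is proved in (Section~\ref{sec:maximal}). We end with a
comment on the role of continuity.

\section{Background}
\label{sec:background}

Unless otherwise stated, $T$ is a continuous t-norm. The few standard facts that we need are recalled
with their justification.

\begin{notation}
We fix integers $n, m \geq 1$ and write $N = \{1,\dots,n\}$ and $M = \{1,\dots,m\}$. Vectors are
compared componentwise, and $r^+ = \max(r,0)$ for a real number $r$.
\end{notation}

\subsection{T-norms and residual implicators}

A t-norm is a commutative, associative and non-decreasing operation $T$ on $[0,1]$ with neutral
element $1$, see \cite{klement}. In particular $T(y,t) \leq T(y,1) = y$ and $T(y,0) = 0$. As $T$ is
continuous, for $y,z \in [0,1]$ the set $\{t \in [0,1] \mid T(y,t) \leq z\}$ is a closed interval
containing $0$. Its right endpoint is the value $\mathcal{I}_T(y,z)$ of the residual implicator, so
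that
\begin{equation}\label{eq:res}
T(y,t) \leq z \iff t \leq \mathcal{I}_T(y,z).
\end{equation}
To the right of this endpoint we have $T(y,t) > z$, so continuity gives
\begin{equation}\label{eq:tight}
\mathcal{I}_T(y,z) < 1 \implies T(y,\mathcal{I}_T(y,z)) = z.
\end{equation}
The minimum, the product and {\L}ukasiewicz's t-norm are
\[
T_M(y,t) = \min(y,t), \qquad T_P(y,t) = yt, \qquad T_L(y,t) = (y+t-1)^+.
\]
If $y \leq z$, then $\mathcal{I}_T(y,z) = 1$. If $y > z$, then $\mathcal{I}_T(y,z)$ equals $z$, $z/y$
and $1-y+z$ for $T_M$, $T_P$ and $T_L$ respectively.

\subsection{Systems of \texorpdfstring{$\max-T$}{max-T} equations and their subsystems}

Let $A = [a_{ij}] \in [0,1]^{n \times m}$ and $b = [b_i] \in [0,1]^n$. For $x \in [0,1]^m$, we
abbreviate $A \Box_T^{\max} x$ to $\theta(x)$:
\[
\theta(x)_i = \max_{j \in M} T(a_{ij},x_j), \qquad i \in N.
\]
The map $\theta$ is non-decreasing. The system under study is $(S) : \theta(x) = b$. For
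$R \subseteq N$, the subsystem $(S_R)$ consists of the equations $\theta(x)_i = b_i$ with $i \in R$,
and it is \emph{consistent} if some $x \in [0,1]^m$ satisfies all of them.

The \emph{potential greatest solution} of $(S)$ is the vector $e$ with components
\begin{equation}\label{eq:e}
e_j = \min_{k \in N} \mathcal{I}_T(a_{kj},b_k), \qquad j \in M.
\end{equation}
By \eqref{eq:res}, $T(a_{ij},e_j) \leq b_i$ for all $i$ and $j$, that is,
\begin{equation}\label{eq:sub}
\theta(e) \leq b.
\end{equation}
We collect the indexes of the equations satisfied by $e$ in the set
\begin{equation}\label{eq:E}
E = \{ i \in N \mid \theta(e)_i = b_i \}.
\end{equation}

\begin{example}\label{ex:run}
For the $\max-\min$ system of \cite[Example~6]{baajmcs}, we have
\[
A = \begin{bmatrix}
0.98 & 0.02 & 0.10\\ 0.80 & 0.31 & 0.18\\ 0.78 & 0.38 & 0.26\\ 0.77 & 0.20 & 0.85
\end{bmatrix},\quad
b = \begin{bmatrix} 0.13\\ 0.28\\ 0.54\\ 0.70 \end{bmatrix},\quad
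e = \begin{bmatrix} 0.13\\ 0.28\\ 0.70 \end{bmatrix},\quad
\theta(e) = \begin{bmatrix} 0.13\\ 0.28\\ 0.28\\ 0.70 \end{bmatrix},
\]
so $E = \{1,2,4\}$.
\end{example}

\section{Preliminaries}
\label{sec:prelim}

In this section only, $T$ is one of $T_M$, $T_P$, $T_L$. We recall how $N_c$ is defined in
\cite{baajmcs} and check that it is the set $E$.

\subsection{The set \texorpdfstring{$N_c$}{Nc}}

For $i,k \in N$ and $j \in M$, write $(u,w,y,z) = (a_{ij},b_i,a_{kj},b_k)$ and put
\begin{equation}\label{eq:dijk}
\delta^T_{ijk} =
\begin{cases}
\max\bigl[(w-u)^+,\ \min\bigl(\tfrac12 (w-z)^+,\ (y-z)^+\bigr)\bigr] & \text{if } T = T_M,\\[3pt]
\max\bigl[(w-u)^+,\ \min\bigl(\varphi,\ (y-z)^+\bigr)\bigr] & \text{if } T = T_P,\\[3pt]
\min\bigl[w,\ \max\bigl((w-u)^+,\ \tfrac12 (w-u+y-z)^+\bigr)\bigr] & \text{if } T = T_L,
\end{cases}
\end{equation}
where $\varphi = (wy-uz)^+/(u+y)$ if $u > 0$, and $\varphi = w$ if $u = 0$. These numbers are
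non-negative. Define
\begin{equation}\label{eq:nc}
\delta_i = \min_{j \in M} \max_{k \in N} \delta^T_{ijk}
\qquad \text{and} \qquad
N_c = \{ i \in N \mid \delta_i = 0 \}.
\end{equation}
The origin of this definition is that $\max_i \delta_i$ equals the Chebyshev distance
$\inf_x \Vert b - \theta(x) \Vert_\infty$ \cite{baajmaxmin,baajchebyshev}. We will not need this fact.

\subsection{Identification of \texorpdfstring{$N_c$}{Nc}}

\begin{lemma}\label{lem:nc}
For $T \in \{T_M,T_P,T_L\}$, we have $N_c = E$.
\end{lemma}

\begin{proof}
With the notation of \eqref{eq:dijk}, we claim that
\begin{equation}\label{eq:zero}
\delta^T_{ijk} = 0 \iff w \leq T(u,\mathcal{I}_T(y,z)).
\end{equation}
If $w > u$, both sides are false, since $\delta^T_{ijk} \geq w-u$ and $T(u,\cdot) \leq u$. If $w = 0$,
both sides are true. So let $0 < w \leq u$. If $y \leq z$, both sides are again true, the right one
because $\mathcal{I}_T(y,z) = 1$. If $y > z$, the definitions give
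\[
\begin{array}{l|ccc}
 & T_M & T_P & T_L\\ \hline
\text{condition for } \delta^T_{ijk} = 0 & w \leq z & wy \leq uz & w \leq u-y+z\\[2pt]
\text{value of } T(u,\mathcal{I}_T(y,z)) & \min(u,z) & uz/y & (u-y+z)^+
\end{array}
\]
and \eqref{eq:zero} holds in each column because $0 < w \leq u$.

By \eqref{eq:nc} and \eqref{eq:zero}, $i \in N_c$ if and only if there is a $j \in M$ such that
\[
b_i \leq \min_{k \in N} T(a_{ij},\mathcal{I}_T(a_{kj},b_k)) = T(a_{ij},e_j),
\]
where the equality holds because $T$ is non-decreasing. This says that $b_i \leq \theta(e)_i$, which
by \eqref{eq:sub} means $i \in E$.
\end{proof}

\section{A maximal consistent subsystem of a system of \texorpdfstring{$\max-T$}{max-T} fuzzy
relational equations}
\label{sec:maximal}

We return to an arbitrary continuous t-norm. The next lemma shows that the upper bound $e$ survives
the removal of all the equations outside $E$. It does not assume that $E$ is non-empty.

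\begin{lemma}\label{lem:bound}
If $x \in [0,1]^m$ satisfies $\theta(x)_k \leq b_k$ for all $k \in E$, then $x \leq e$.
\end{lemma}

\begin{proof}
Let $j \in M$. We may suppose that $e_j < 1$. Choose $k \in N$ with
$e_j = \mathcal{I}_T(a_{kj},b_k)$. By \eqref{eq:tight} and \eqref{eq:sub},
\[
b_k = T(a_{kj},e_j) \leq \theta(e)_k \leq b_k,
\]
so $k \in E$. Hence $T(a_{kj},x_j) \leq \theta(x)_k \leq b_k$, and \eqref{eq:res} gives
$x_j \leq \mathcal{I}_T(a_{kj},b_k) = e_j$.
\end{proof}

\begin{theorem}\label{th:main}
Let $T$ be a continuous t-norm, and suppose that $(S_{\{i_0\}})$ is consistent for some $i_0 \in N$.
Then:
\begin{enumerate}
\item $E \neq \emptyset$;
\item $(S_E)$ is consistent;
\item $(S_R)$ is inconsistent whenever $E \subsetneq R \subseteq N$.
\end{enumerate}
For $T \in \{T_M,T_P,T_L\}$, the same three statements hold with $N_c$ in place of $E$; this is
\cite[Theorem~1]{baajmcs}.
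\end{theorem}

\begin{proof}
The vector $e$ solves $(S_E)$ by \eqref{eq:E}, which proves the second statement.

Suppose that $E \subseteq R \subseteq N$ and that $x$ solves $(S_R)$. By (Lemma~\ref{lem:bound}),
$x \leq e$. For every $i \in R$, we then have
\[
b_i = \theta(x)_i \leq \theta(e)_i \leq b_i,
\]
so $i \in E$. Thus $R = E$, which proves the third statement, whether or not $E$ is empty.

If $E$ were empty, $R = \{i_0\}$ would contradict the third statement. This proves the first one. The
assertion about $N_c$ follows from (Lemma~\ref{lem:nc}).
\end{proof}

\begin{example}
(continued) In (Example~\ref{ex:run}), the minima defining $e_1$, $e_2$ and $e_3$ are attained in rows
$1$, $2$ and $4$ respectively. Any solution $x$ of these three equations satisfies $x \leq e$, hence
$\theta(x)_3 \leq 0.28 < b_3$. So the third equation cannot be added to them.
\end{example}

The link with the original proof is as follows. Along the chains $k_1,k_2,\dots$ of
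\cite[Proposition~1]{baajmcs}, a column $j$ is fixed and one of the quantities $b_k$, $b_k/a_{kj}$,
$b_k - a_{kj}$ decreases strictly, according to the t-norm. On these chains, that quantity is
$\mathcal{I}_T(a_{kj},b_k)$, up to the additive constant $1$ in the last case.
(Lemma~\ref{lem:bound}) goes directly to a row where the implicator is smallest, so no chain is
needed.

\section{Conclusion}

Baaj's theorem reduces to the fact that the equations satisfied by the potential greatest solution $e$
already imply $x \leq e$. The subsystem is obtained by comparing $\theta(e)$ with $b$. This takes $nm$
evaluations of $\mathcal{I}_T$, $nm$ evaluations of $T$ and $O(nm)$ comparisons, whereas
\eqref{eq:nc} involves $n^2 m$ numbers.

Stated for the set $E$, the theorem holds for every continuous t-norm. Left-continuity is enough for
\eqref{eq:res} and \eqref{eq:sub}, but not for \eqref{eq:tight} or for the theorem. Indeed, let $T$ be
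the nilpotent minimum, given by $T(y,t) = \min(y,t)$ if $y+t > 1$ and $T(y,t) = 0$ otherwise, and
consider the two equations $T(\frac12,x_1) = \frac14$ and $T(1,x_1) = 1$. Here $e_1 = \frac12$
satisfies neither equation, so $E$ is empty, although the second equation is solvable.

\end{document}
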